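# Optimal Time Points for Testing Functional Effects, with Application to the Design of Dynamic eQTL Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional adaptive shrinkage (FASH) tests whether an effect function is a polynomial of degree less than $p$, using a scale mixture of $p$th-order integrated Wiener processes as the alternative. We ask at which times a fixed number of samples should be collected for this test. Since the alternative is infinite-dimensional, one might expect to need many time points. We show that exactly $p+1$ maximize the expected evidence. Replacing any design by its $(p+1)$-point Gauss–Lobatto quadrature never decreases the expected log Bayes factor, or any positive moment of the Bayes factor, under the alternative. A single design is optimal for all these criteria, all budgets and all mixing distributions. The same design maximizes power whenever its power is at most 0.215, and also in the limit of stringent thresholds when the effect variances have a power-law tail with finite mean. High power requires more points: to reach power $1-\delta$ within a constant factor of the minimum budget, order $\log(1/\delta)$ points are necessary and sufficient, uniformly in the significance level. The proofs rest on an identity for the $L^2$ norm of a B-spline. Compared with 16 equally spaced days, two time points give at least as much expected evidence for dynamic effects with 71% of the samples, and three do so for nonlinear effects with 55%.

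## 1 Introduction

An experiment that follows a system over time must divide its samples among time points. Dynamic expression quantitative trait locus (eQTL) studies, which look for genetic effects on expression that change with time, have made this choice in very different ways. Some use two or three time points, whereas Strober et al. (2019) sampled daily for 16 days.

Zhang, Carbonetto and Stephens (2026) introduced functional adaptive shrinkage (FASH) to analyze such studies. FASH extends adaptive shrinkage (Stephens, 2017) to functions. In its main form, each effect function is a polynomial of degree less than $p$ plus a random multiple of a $p$th-order integrated Wiener process (IWP). The case $p=1$ tests for dynamic effects, and $p=2$ tests for nonlinear effects. Those authors take the time points as given, and caution that FASH may have little to offer with only two or three of them. Their model also lets us pose the reverse question: *if effects follow a FASH prior, which time points are best for detecting them?*

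Existing design theory points in two directions. For polynomial regression, a design can be replaced by one with as many points as parameters without loss of information (de la Garza, 1954), and this extends to many nonlinear parametric models (Yang, 2010; Dette and Melas, 2011). $T$-optimal designs against one specified alternative also have few points (Atkinson and Fedorov, 1975; Dette and Titoff, 2009). By contrast, maximin lack-of-fit designs against broad classes of alternatives cover the whole design space (Wiens, 1991, 2019), and Bayesian optimal designs can acquire more points as the prior becomes more diffuse (Braess and Dette, 2007).

The closest work concerns Bayesian criteria for model discrimination. Dette, Melas and Shpilev (2013) found Bayesian $T$-optimal designs for two polynomials whose degrees differ by two. More general problems are usually solved numerically (Dette, Melas and Guchenko, 2015), as are those based on the expected log Bayes factor (Jones and Meng, 2019). For Gauss–Markov alternatives, Sung et al. (2008) compared sensor configurations through asymptotic error exponents.

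Here we prove an exact de la Garza phenomenon for the infinite-dimensional FASH alternative, for every order $p$ and every mixing distribution. To our knowledge, it is the first such result for these priors. The proof has two parts. First, $p+1$ points capture more total signal variance than any larger design. For $p=1$ this is a classical fact about mean distances (Björck, 1956); the difficulty lies in general $p$. Second, a given amount of variance yields the most evidence when it is concentrated in one contrast. That principle is familiar for fading channels (Kennedy, 1969). For the expected log Bayes factor it follows from the concavity of mutual information (Payaró and Palomar, 2009), and we extend it to all Rényi divergences of order at least one.

### 1.1 Organization of Paper

Section 2 gives a three-point example. Section 3 states the results on signal variance, evidence and power, and determines when more points are needed. Section 4 applies them to the 16-day schedule, and Section 5 discusses limitations. The longer proofs are in the Appendix.

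## 2 A Motivating Example

Take $p=1$, so that the effect function on $[0,1]$ is a constant plus $\sigma$ times a Brownian motion. Place a fraction $\epsilon$ of $N$ samples at $t=1/2$ and split the rest equally between the endpoints. Each sample has unit error variance.

Two independent contrasts carry all the information about $\sigma$: the difference between the endpoints, and the midpoint minus the average of the endpoints. Their ratios of signal variance to error variance are $N\sigma^2\lambda_1$ and $N\sigma^2\lambda_2$, where

$$
\lambda_1=\frac{1-\epsilon}{4},\qquad \lambda_2=\frac{\epsilon(1-\epsilon)}{4}. \tag{1}
$$

The midpoint reveals transient effects that the endpoints cannot see. It also lowers the total $\lambda_1+\lambda_2=(1-\epsilon^2)/4$, and spreads that total over two noisy contrasts.

Whether this trade is worthwhile depends on the goal. If we hope to find nearly every dynamic effect, the second contrast protects against the first being small by chance. If only unusually large contrasts can pass the significance threshold, concentration is better. The results below make this distinction precise for arbitrary designs and arbitrary $p$.

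## 3 Optimal Designs for Functional Adaptive Shrinkage

### 3.1 Notation

Fix an integer $p\ge1$ and scale time to $[0,1]$. The baseline model $S_0$ is the space of polynomials of degree less than $p$. With $B$ a standard Brownian motion, the standard IWP is

$$
W(t)=\int_0^t\frac{(t-u)^{p-1}}{(p-1)!}\,dB(u).
$$

We write $Z,Z_1,Z_2,\dots$ for independent standard normal variables. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

### 3.2 Problem Setup

A *design* is a probability measure $w=\sum_{r=1}^R w_r\delta_{t_r}$ on $[0,1]$ with $R>p$ support points. (With fewer points, $S_0$ fits any data exactly.) Given a budget $N>0$, the effect estimates for one unit are

$$
\hat\beta(t_r)\mid\beta\ \overset{\text{ind}}{\sim}\ N\!\left(\beta(t_r),\frac1{Nw_r}\right),
\qquad \beta=q+\sigma W,\qquad \sigma\sim G,
$$

where $q\in S_0$ has a flat prior and $\sigma$ is independent of $W$. This is the FASH model with precisions proportional to sample sizes. FASH puts $G$ on a finite grid, and we allow any distribution on $[0,\infty)$. A unit-specific error variance can be absorbed into $N$.

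The following reduction to error contrasts is standard (Harville, 1974).

**Lemma 1 (Canonical form).** Let $d=R-p$. The likelihood of $\sigma$ depends only on a vector of contrasts $z\in\mathbb R^d$ satisfying

$$
z_k\mid\sigma\ \overset{\text{ind}}{\sim}\ N(0,\,1+N\sigma^2\lambda_k),
$$

where $\lambda_1\ge\dots\ge\lambda_d>0$ depend only on $w$. Their sum is

$$
\Lambda(w):=\sum_{k=1}^d\lambda_k=\mathbb E\min_{q\in S_0}\int (W-q)^2\,dw. \tag{2}
$$

*Proof.* The vector $y=(\sqrt{Nw_r}\,\hat\beta(t_r))_r$ has standard normal errors. Let the columns of $U$ be an orthonormal basis for the orthogonal complement of $\{(\sqrt{w_r}\,q(t_r))_r:q\in S_0\}$. Choose this basis so that $U^{\mathsf T}(\sqrt{w_r}\,W(t_r))_r$ has covariance $\operatorname{diag}(\lambda_k)$, and put $z=U^{\mathsf T}y$. Integrating over $q$ removes the other $p$ coordinates of $y$. Taking the trace of the covariance gives (2). Finally, a nonzero contrast cannot annihilate all smooth functions, so its value at $W$ has positive variance. ∎

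Let $P_0$ and $P_G$ be the laws of $z$ when $\sigma=0$ and when $\sigma\sim G$, and let $\mathrm{BF}=dP_G/dP_0$. By a *test* we mean a possibly randomized test based on $z$, that is, one unaffected by adding a baseline function to the data. Thresholding the local false discovery rate (lfdr) is such a test.

### 3.3 The Gauss–Lobatto Design

For each design $w$ there is a design $w^+$, supported on points $0=t_0<t_1<\dots<t_p=1$, such that

$$
\int P\,dw^+=\int P\,dw\quad\text{for every polynomial $P$ of degree at most } 2p-1. \tag{3}
$$

This is the Gauss–Lobatto quadrature, or upper principal representation, of $w$ (Karlin and Studden, 1966). Its interior points are the zeros of the orthogonal polynomial of degree $p-1$ for the measure $t(1-t)\,w(dt)$.

By (3), $w$ and $w^+$ have the same information matrix for the baseline model. Our main result compares them under the IWP, whose paths have only $p-1$ derivatives.

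**Theorem 1 ($p+1$ points capture the most signal).** For every design $w$,

$$
\Lambda(w)\le\Lambda(w^+),
$$

with equality only if $w=w^+$. Moreover, $\Lambda$ has a unique maximizer $w^*$. It is symmetric about $1/2$, has exactly $p+1$ points including $0$ and $1$, and has weights $w_i^*\propto\prod_{j\ne i}|t_i-t_j|^{-1}$.

Table 1 gives the first three optimal designs.

| $p$ | baseline | points of $w^*$ | weights |
|---|---|---|---|
| 1 | constant | $0,\ 1$ | $1/2,\ 1/2$ |
| 2 | linear | $0,\ 1/2,\ 1$ | $1/4,\ 1/2,\ 1/4$ |
| 3 | quadratic | $0,\ 0.264,\ 0.736,\ 1$ | $0.160,\ 0.340,\ 0.340,\ 0.160$ |

*Table 1: Optimal designs. The last row is rounded.*

### 3.4 Expected Evidence

We measure the evidence from a design by the Rényi divergences

$$
\mathcal I_1(w)=\mathbb E_G\log\mathrm{BF},\qquad
\mathcal I_s(w)=\frac1{s-1}\log\mathbb E_G\,\mathrm{BF}^{\,s-1}\quad(s>0,\ s\neq1),
$$

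allowing the value $+\infty$. If $G$ is the non-null part of a FASH prior, $\mathcal I_1$ is the expected log Bayes factor of a non-null unit. If $G$ is the whole prior, with null weight $\pi_0>0$, then $\mathrm{lfdr}=\pi_0/\mathrm{BF}$. In that case $\mathcal I_1-\log\pi_0$ is the expected value of $-\log\mathrm{lfdr}$ over all units.

**Theorem 2 (One design is optimal for all FASH priors).** For every design $w$, budget $N$, mixing distribution $G$ and order $s\ge1$,

$$
\mathcal I_s(w)\le\mathcal I_s(w^+)\le\mathcal I_s(w^*).
$$

For $v\in\{w^+,w^*\}$, the inequality $\mathcal I_s(w)\le\mathcal I_s(v)$ persists when the budget for $v$ is reduced to $N\Lambda(w)/\Lambda(v)$. If $0<\mathbb E\sigma^2<\infty$, then $w^*$ is the only maximizer of $\mathcal I_1$.

The independence from $G$ matters for empirical Bayes, because $G$ is learned only after the data have been collected.

The range $s\ge1$ is sharp. For fixed $\sigma>0$ and $0<s<1$, a Gaussian integral gives

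$$
\mathbb E_0\mathrm{BF}^s=\prod_k(1+N\sigma^2\lambda_k)^{(1-s)/2}\{1+(1-s)N\sigma^2\lambda_k\}^{-1/2}.
$$

Thus $\mathcal I_s(w)=\frac{ds}{2(1-s)}\log N+O(1)$, and every design with more than $p+1$ points beats $w^*$ once $N$ is large.

### 3.5 Power

A design with $p+1$ points has a single contrast. For every $G\neq\delta_0$, the Bayes factor is then increasing in $|z_1|$, so FASH performs a two-sided $z$-test. We compare this test with all tests available under another design.

**Theorem 3 (Optimality when discoveries are rare).** Let $w$ be any design and let $v\in\{w^+,w^*\}$.

(a) Take any level-$\alpha$ test under $w$, with power $\gamma(\sigma)$. The level-$\alpha$ two-sided $z$-test under $v$ has power

$$
\gamma_v(\sigma)\ge\min\{\gamma(\sigma),\,0.215\}\qquad\text{for all }\sigma.
$$

(b) Suppose $\mathbb P(\sigma^2>x)$ is regularly varying with index $-\kappa$, where $\kappa\ge1$. Let $\Gamma_\alpha(w)$ be the largest $G$-averaged power of a level-$\alpha$ test under $w$. Then, for every $N$,

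$$
\lim_{\alpha\to0}\frac{\Gamma_\alpha(v)}{\Gamma_\alpha(w)}\ \ge\ \left\{\frac{\Lambda(v)}{\Lambda(w)}\right\}^{\kappa}.
$$

Both parts compare true discoveries at the same expected number of false discoveries. Part (a) is nonasymptotic. Part (b) covers priors under which some effects are very large.

For $p=1$, the example of Section 2 shows that $\kappa\ge1$ is necessary in (b). It also shows that the constant in (a) cannot exceed $\mathbb P(Z^2>1)\approx0.317$ (Appendix A.4). We have not determined the best constant.

### 3.6 When More Time Points Are Needed

Let $n(w)$ be the infimum of the values of $N\sigma^2$ for which some level-$\alpha$ test under $w$ has power at least $1-\delta$ at $\sigma$.

**Theorem 4 (The target power determines the number of points).** Let $\alpha,\delta\in(0,1/4]$. Put $a=\log(1/\alpha)$, $b=\log(1/\delta)$ and $n_0=b^{2p-1}(a+b)$.

(a) Every design with $p+d$ points satisfies $n(w)\ge c\,e^{cb/d}\,n_0$.

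(b) Equal allocation to $p+\lceil b\rceil$ equally spaced points from $0$ to $1$ satisfies $n(w)\le Cn_0$.

The minimum budget therefore has order $n_0/\sigma^2$. Order $\log(1/\delta)$ points are necessary and sufficient to attain it within a constant factor. A heavier multiple-testing burden increases the budget, but it does not change the order of the number of time points required.

### 3.7 Other Gaussian Process Priors

The comparison in Theorem 1 does not depend on the Markov property of the IWP.

**Proposition 1 (Positively correlated derivatives).** Replace $W$ by a centered Gaussian process whose $p$th derivative is stationary with a continuous covariance function $\rho\ge0$. Then $\Lambda(w)\le\Lambda(w^+)$ and $\mathcal I_s(w)\le\mathcal I_s(w^+)$ for all $w$, $N$, $G$ and $s\ge1$. Theorem 3(a) also holds with $v=w^+$.

This includes Matérn and squared exponential covariances for the $p$th derivative, with any length scale.

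## 4 Application to the 16-Day Differentiation Schedule

Zhang, Carbonetto and Stephens (2026) applied FASH with $p=1$ and $p=2$ to the data of Strober et al. (2019). We idealize that study as the design $w_{16}$ with equal weights on 16 equally spaced points.

For equal weights on $R$ points, (2) gives $\Lambda(w)=R^{-1}\operatorname{tr}\{(I-\Pi)K\}$. Here $\Pi$ is the least squares projection onto $S_0$, and

$$
K_{rr'}=\frac{(-1)^p\,|t_r-t_{r'}|^{2p-1}}{2(2p-1)!}
$$

is the generalized covariance of the IWP. Evaluating this trace gives Table 2.

| aim | $\Lambda(w_{16})$ | $\Lambda(w^*)$ | sufficient fraction of samples |
|---|---|---|---|
| dynamic eQTLs ($p=1$) | $17/96$ | $1/4$ | 71% |
| nonlinear eQTLs ($p=2$) | $769/270000$ | $1/192$ | 55% |

*Table 2: The last column is $\Lambda(w_{16})/\Lambda(w^*)$, rounded up.*

By Theorem 2, $w^*$ gives at least as much expected evidence as the daily schedule with these fractions of the samples, whatever the mixture weights are. At equal budgets and under the tail condition of Theorem 3(b), it gives at least 41% more true dynamic discoveries and 82% more true nonlinear discoveries in the limit of stringent thresholds. These figures are consequences of the model; we have not reanalyzed the data.

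## 5 Discussion

The design that maximizes the expected evidence in FASH is one on which the FASH test reduces to univariate adaptive shrinkage of a single contrast. This is consistent with the caution that functional methods add little when there are two or three time points. It also shows that such a study can be the best possible use of the samples for testing.

Our results concern detection only. Estimating the shape of an effect, or classifying it as early or late, is a different goal that may well justify dense sampling. The optimality of $w^*$ is also an average over the prior: $w^*$ cannot detect an effect that agrees with a baseline function at its $p+1$ points.

We assumed independent errors and known standard errors, as FASH does, and we treated the prior as known at the time of analysis. We also assumed that samples can be moved freely between time points, which fails if the number of donors is the binding constraint. The effect of repeated measurements on the same donors remains open, as does the extension to general linear differential operators.

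## Appendix A: Proofs and Derivations

### A.1 Variances of Divided Differences

For a finite set $T$, let $W[T]$ be the divided difference of $W$ on $T$. Let $X_T$ be a random convex combination of the points of $T$, with coefficients uniform on the simplex. We write $T\cup x$ and $T\setminus x$ for adding and removing one point.

If $|T|=p+1$, the density $M_T$ of $X_T$ is the B-spline with knots $T$, normalized to have integral one. The Peano representation of divided differences gives $W[T]=\frac1{p!}\int M_T\,dB$, so

$$
V(T):=\operatorname{Var}W[T]=\|M_T\|_2^2/(p!)^2 .
$$

In particular, $V$ is invariant under translation and reflection.

**Lemma 2 (B-spline identity).** Let $T=\{x_0<\dots<x_p\}$. Let $X^-$ and $X^+$ be independent, with the laws of $X_{T\setminus x_p}$ and $X_{T\setminus x_0}$. Then

$$
(x_p-x_0)\,\|M_T\|_2^2=\frac{p^2}{2p-1}\,\{2\,\mathbb P(X^-<X^+)-1\}.
$$

Consequently $(x_p-x_0)V(T)$ is nondecreasing in $x_p$, and strictly increasing if $p\ge3$.

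*Proof.* For $p=1$ both sides equal one. Let $p\ge2$, translate so that $x_0=0$, and write $\ell=x_p$ and $M=M_T$. Let $f_\pm$ and $F_\pm$ be the densities and distribution functions of $X^\pm$. The differentiation and recurrence formulas for B-splines (de Boor, 2001) state that, almost everywhere,

$$
M'=\frac p\ell\,(f_--f_+),\qquad (p-1)M=\frac p\ell\,\{uf_-+(\ell-u)f_+\}.
$$

Hence

$$
M=\frac p\ell\,(F_--F_+),\qquad (p-1)M-uM'=pf_+. \tag{4}
$$

Multiply the second identity by $M$ and integrate. Since $-\int uM'M=\frac12\|M\|_2^2$,

$$
\left(p-\tfrac12\right)\|M\|_2^2=\frac{p^2}{\ell}\int f_+(F_--F_+)=\frac{p^2}{\ell}\left\{\mathbb P(X^-<X^+)-\tfrac12\right\}.
$$

This proves the identity.

Increasing $x_p$ increases $X^+$ almost surely and leaves $X^-$ unchanged, which gives monotonicity. If $p\ge3$, both variables have positive density on $(x_1,x_{p-1})$, so the increase is strict. ∎

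**Lemma 3 (Moving one point).** Let $A\subset[0,1]$ have $p$ points.

(a) If $0\in A$, then $tV(A\cup t)$ is nondecreasing on $(0,1]\setminus A$. If $1\in A$, then $(1-t)V(A\cup t)$ is nonincreasing on $[0,1)\setminus A$. Both statements are strict if $p\ge3$.

(b) Suppose $0,1\in A$, and let $H(t)=t(1-t)V(A\cup t)$ on $(0,1)\setminus A$. For each $s$ in this set, some affine function equals $H$ at $s$ and strictly exceeds $H$ at every other point of the set.

*Proof.* Suppose $0\in A$. Take distinct $s,t\notin A$ and put $T=A\cup\{s,t\}$. The recurrence for divided differences gives $W[T\setminus x]=W[T\setminus0]-xW[T]$ for $x\in T$. Therefore

$$
V(T\setminus x)=Q(x):=e_0+e_1x+e_2x^2\quad(x\in T),\qquad e_2=\operatorname{Var}W[T]\ge0 .
$$

This quadratic satisfies

$$
yQ(x)-xQ(y)=(y-x)(e_0-e_2xy). \tag{5}
$$

(a) Let $x<y$ be the two largest points of $T$. The set $T\setminus x$ is obtained from $T\setminus y$ by moving its largest point from $x$ to $y$. By Lemma 2, the left side of (5) is nonnegative, and it is positive if $p\ge3$. Thus $e_0\ge e_2xy\ge e_2st$. For $s<t$, a second use of (5) gives

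$$
tV(A\cup t)-sV(A\cup s)=tQ(s)-sQ(t)=(t-s)(e_0-e_2st)\ge0,
$$

strictly if $p\ge3$. The other assertion follows by reflection.

(b) Every quadratic $Q$ satisfies

$$
t(1-t)Q(s)-s(1-s)Q(t)=(t-s)\{(1-s)(1-t)Q(0)-stQ(1)\},
$$

as one checks on $1$, $x$ and $x^2$. With $A_0=(A\setminus0)\cup s$ and $A_1=(A\setminus1)\cup s$, this reads

$$
\frac{H(t)-H(s)}{t-s}=(1-s)(1-t)\,V(A_0\cup t)-st\,V(A_1\cup t).
$$

Since $1\in A_0$ and $0\in A_1$, part (a) shows that the right side is strictly decreasing in $t$ when $p\ge3$. When $p=2$, Lemma 2 gives $H(t)=t(1-t)/3$, so the same conclusion holds. Take the line through $(s,H(s))$ whose slope lies between the supremum of these chord slopes over $t>s$ and their infimum over $t<s$. ∎

### A.2 Proof of Theorem 1

Let $T=\{t_0,\dots,t_p\}$ be the support of $w^+$. Put

$$
T_i=T\setminus t_i,\qquad \omega_i(t)=\prod_{j\ne i}(t-t_j),\qquad \nu_i=1/\omega_i(t_i),
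$$

so that $W[T]=\sum_i\nu_iW(t_i)$. Let $q_i\in S_0$ interpolate $W$ on $T_i$. Newton's formula gives $W(t)-q_i(t)=\omega_i(t)W[T_i\cup t]$ for $t\notin T_i$. Hence the interpolation variance is

$$
E_i(t):=\mathbb E\{W(t)-q_i(t)\}^2=\omega_i(t)^2\,V(T_i\cup t)\qquad(t\notin T_i),
$$

and $E_i=0$ on $T_i$.

**Step 1: reduction to interpolation variances.** We use Jacobi's observation that a least squares fit is an average of interpolants. Choose $\theta_i\propto\nu_i^2/w_i^+$ with $\sum_i\theta_i=1$, and let $\hat q=\sum_i\theta_iq_i$. Then $W(t_i)-\hat q(t_i)=\theta_iW[T]/\nu_i$. The vector with entries $w_i^+\{W(t_i)-\hat q(t_i)\}$ is therefore proportional to $(\nu_i)$, which annihilates $S_0$. So $\hat q$ is the least squares fit under $w^+$.

Using $\hat q$ as a candidate fit under $w$ in (2) gives

$$
\Lambda(w^+)-\Lambda(w)\ge\mathbb E\int(W-\hat q)^2\,d(w^+-w).
$$

Now

$$
(W-\hat q)^2=\sum_i\theta_i(W-q_i)^2-\sum_i\theta_i(q_i-\hat q)^2 .
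$$

The last sum is a polynomial of degree at most $2p-2$, so it contributes nothing by (3). Thus

$$
\Lambda(w^+)-\Lambda(w)\ge\sum_i\theta_i\int E_i\,d(w^+-w). \tag{6}
$$

**Step 2: polynomial majorants.** For $0<i<p$, let $L_i$ be the affine function from Lemma 3(b) with $A=T_i$ and $s=t_i$. Define

$$
P_0(t)=V(T)\frac{\omega_0(t)^2}{1-t},\qquad
P_p(t)=V(T)\frac{\omega_p(t)^2}{t},\qquad
P_i(t)=L_i(t)\frac{\omega_i(t)^2}{t(1-t)}\quad(0<i<p).
$$

Each $P_i$ is a polynomial of degree at most $2p-1$. It vanishes on $T_i$ and equals $E_i$ at $t_i$, so $P_i=E_i$ on $T$. Moreover $P_i\ge E_i$ on $[0,1]$, by Lemma 3(a) for $i\in\{0,p\}$ and by Lemma 3(b) otherwise. Using (3),

$$
\int E_i\,d(w^+-w)=\int(P_i-E_i)\,dw\ge0 .
$$

Together with (6), this proves $\Lambda(w)\le\Lambda(w^+)$.

**Step 3: equality.** If $p\ge2$, then $P_1>E_1$ on $[0,1]\setminus T$. Equality therefore forces $w$ to be supported on $T$, and then (3) gives $w=w^+$.

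If $p=1$, let $F$ be the distribution function of $w$ and $\bar F=\int_0^1F$. Then $\Lambda(w)=\int_0^1F(1-F)$ and $\Lambda(w^+)=\bar F(1-\bar F)$. Equality forces $F$ to be constant on $(0,1)$, so again $w=w^+$.

**Step 4: the maximizer.** Formula (2) defines $\Lambda$ for all probability measures on $[0,1]$. For each path of $W$, the minimum in (2) is an infimum of weakly continuous linear functions of $w$, and it is at most $\max_tW(t)^2$. So $\Lambda$ is concave and, by Fatou's lemma, upper semicontinuous.

It therefore attains a maximum on the compact set of measures with at most $p+1$ atoms. This maximum is positive, and by Step 2 it is the maximum over all designs. By Step 3, every maximizing design has exactly $p+1$ points, including $0$ and $1$. The average of two maximizers is a maximizer, so they all have the same support $T$. On that support,

$$
\Lambda(w)=\frac{V(T)}{\sum_i\nu_i^2/w_i}\le\frac{V(T)}{(\sum_i|\nu_i|)^2}
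$$

by Cauchy–Schwarz, with equality only for $w_i\propto|\nu_i|$. The maximizer is thus unique, and hence symmetric. ∎

Symmetry gives the first two rows of Table 1. For $p=3$, write the interior points as $(1\pm x)/2$. By Lemma 2, the last bound is proportional to

$$
x^2(1-x)^2\left\{1-\frac{4x^2}{3(1+x)^2}\right\}.
$$

It is maximized at the unique root in $(0,1)$ of $2x^4-7x^3-17x^2+3x+3$, which is $x\approx0.4715$.

### A.3 Proof of Theorem 2

Let $f_1(x)=x\log x$, and let $f_s(x)=x^s/\{s(s-1)\}$ for $s>1$. In both cases $f_s''(x)=x^{s-2}$, and $\mathcal I_s$ is an increasing function of $\mathbb E_0f_s(\mathrm{BF})$.

**Lemma 4 (Convexity in the signal strengths).** Let $X$ be any random vector in $\mathbb R^d$, independent of the $Z_k$. For $\mu\in[0,\infty)^d$, let $\mathrm{BF}_\mu$ be the density of $(\sqrt{\mu_k}X_k+Z_k)_k$ with respect to $N(0,I)$. If $s\ge1$, then $\phi(\mu)=\mathbb E_0f_s(\mathrm{BF}_\mu)$ is convex in $\mu$ and nondecreasing in each coordinate.

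*Proof.* First let $X$ be bounded, and define

$$
h(\mu,u)=\mathbb E\exp\Big\{\sum_k\big(X_ku_k-\tfrac12\mu_kX_k^2\big)\Big\}.
$$

Then $\phi(\mu)=\mathbb Ef_s\{h(\mu,Y)\}$ with $Y\sim N(0,\operatorname{diag}\mu)$. The function $h$, its reciprocal and its derivatives grow at most exponentially in $|u|$, so we may differentiate under the expectation.

By the heat equation, differentiating in $\mu_i>0$ amounts to applying $\partial_{\mu_i}+\frac12\partial_{u_i}^2$ inside the expectation. This operator annihilates $h$ and all its $u$-derivatives. Writing those derivatives as subscripts, we obtain

$$
\partial_i\phi=\tfrac12\mathbb E\big[f_s''(h)h_i^2\big]\ge0,
$$

$$
\partial_i\partial_j\phi=\tfrac14\mathbb E\big[f_s''''(h)h_i^2h_j^2+4f_s'''(h)h_ih_jh_{ij}+2f_s''(h)h_{ij}^2\big].
$$

Let $m$ and $\Sigma$ be the mean and covariance of $X$ under the exponential tilt in the definition of $h$. Then $h_i=hm_i$ and $h_{ij}=h(\Sigma_{ij}+m_im_j)$. Substitution gives

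$$
\partial_i\partial_j\phi=\tfrac14\mathbb E\Big[h^s\big\{s(s-1)\,m_i^2m_j^2+4(s-1)\,m_im_j\Sigma_{ij}+2\,\Sigma_{ij}^2\big\}\Big].
$$

The three matrices in braces are positive semidefinite by the Schur product theorem, and their coefficients are nonnegative for $s\ge1$. Continuity extends convexity and monotonicity to the boundary of the orthant.

For general $X$, condition on $|X|\le n$ to obtain $h^{(n)}$ and $\phi^{(n)}$. Then $h^{(n)}\to h$ pointwise, and $h^{(n)}\le2h$ for large $n$. If $\phi(\mu)<\infty$, dominated convergence gives $\phi^{(n)}(\mu)\to\phi(\mu)$. If $\phi(\mu)=\infty$, Fatou's lemma gives the same conclusion, since $f_s$ is bounded below. Both properties pass to the limit. ∎

Apply Lemma 4 with $X$ equal to $\sigma$ times an independent standard normal vector, and with $\mu_k=N\lambda_k$. Then $\mathrm{BF}_\mu=\mathrm{BF}$, and $\phi$ is symmetric in its coordinates. The vector $\mu$ is a convex combination of the coordinate permutations of $(N\Lambda(w),0,\dots,0)$. Hence

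$$
\phi(\mu)\le\phi(N\Lambda(w),0,\dots,0)\le\phi(x,0,\dots,0)\qquad\text{for all }x\ge N\Lambda(w).
$$

The right side is the criterion for a $(p+1)$-point design $v$ with budget $x/\Lambda(v)$. With Theorem 1, this proves all the stated inequalities.

If $s=1$ and $0<\mathbb E\sigma^2<\infty$, then $0<\phi(x,0,\dots,0)\le x\,\mathbb E\sigma^2/2$ for $x>0$. This function of $x$ is convex and vanishes at zero, so it is strictly increasing. Uniqueness now follows from Theorem 1. ∎

### A.4 Proof of Theorem 3

**Part (a).** We use the following inequality of Székely and Bakirov (2003). If $Q=\sum_k\eta_kZ_k^2$ with $\eta_k\ge0$ and $\sum_k\eta_k=1$, then

$$
\mathbb P(Q>x)\le\mathbb P(Z^2>x)\qquad\text{whenever }\ \mathbb P(Z^2>x)\le0.215. \tag{7}
$$

We may assume $\sigma>0$ and $\gamma_v(\sigma)<0.215$. Put $\mu_k=N\sigma^2\lambda_k$ and $m=\sum_k\mu_k$. Let $\tau$ be the upper $\alpha$ quantile of $Z^2$, and let $x=\tau/(1+m)$. By Theorem 1,

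$$
\mathbb P(Z^2>x)\le\mathbb P\big(\{1+N\sigma^2\Lambda(v)\}Z^2>\tau\big)=\gamma_v(\sigma)<0.215 .
$$

Under the alternative $\sigma$, the likelihood ratio for design $w$ is distributed as

$$
\mathcal L=\prod_k(1+\mu_k)^{-1/2}\,e^{mQ/2}\le(1+m)^{-1/2}e^{mQ/2},\qquad Q=\sum_k\frac{\mu_k}{m}Z_k^2 .
$$

For testing $N(0,1)$ against $N(0,1+m)$, the corresponding variable is $\mathcal L'=(1+m)^{-1/2}e^{mZ^2/2}$. The level-$\alpha$ likelihood ratio test in that problem has threshold $\zeta=(1+m)^{-1/2}e^{mx/2}$ and power $\mathbb P(Z^2>x)$.

By (7), $\mathbb P(\mathcal L>u)\le\mathbb P(\mathcal L'>u)$ for all $u\ge\zeta$. The Neyman–Pearson argument now gives

$$
\gamma(\sigma)-\zeta\alpha\le\mathbb E(1-\zeta/\mathcal L)_+\le\mathbb E(1-\zeta/\mathcal L')_+=\mathbb P(Z^2>x)-\zeta\alpha .
$$

Thus $\gamma(\sigma)\le\mathbb P(Z^2>x)\le\gamma_v(\sigma)$.

**Part (b).** Let $Q_w=\sum_k\lambda_kZ_k^2$ and $x=2\log(1/\alpha)$. We claim that, for every $\kappa>0$,

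$$
\Gamma_\alpha(w)\sim\mathbb E[Q_w^\kappa]\;\mathbb P(N\sigma^2>x)\qquad(\alpha\to0). \tag{8}
$$

Since $Q_w$ is independent of $\sigma$ and has all moments, Breiman's (1965) lemma gives $\mathbb P(N\sigma^2Q_w>x)\sim\mathbb E[Q_w^\kappa]\,\mathbb P(N\sigma^2>x)$. Under $P_G$ we may write $|z|^2=N\sigma^2Q_w+\sum_kZ_k^2$. The level-$\alpha$ chi-squared test has threshold $x(1+o(1))$, which proves the lower bound in (8).

For the upper bound, note that $\mathrm{BF}\le e^{|z|^2/2}$. For $0<\epsilon<1/2$, every level-$\alpha$ test therefore has power at most

$$
P_G\{|z|^2>(1-\epsilon)x\}+\alpha^\epsilon\le\mathbb P\{N\sigma^2Q_w>(1-2\epsilon)x\}+\mathbb P(\chi^2_d>\epsilon x)+\alpha^\epsilon .
$$

The last two terms decay exponentially in $x$ and are negligible beside a regularly varying function. Letting $\epsilon\to0$ proves (8).

For $\kappa\ge1$, Jensen's inequality gives $\mathbb EQ_w^\kappa\le\Lambda(w)^\kappa\,\mathbb E|Z|^{2\kappa}$, with equality for designs with $p+1$ points. Part (b) follows. ∎

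**Limits of the theorem for $p=1$.** For the design in (1), $4Q_w$ equals $Y_\epsilon=(1-\epsilon)(Z_1^2+\epsilon Z_2^2)$, and $\epsilon=0$ corresponds to $w^*$.

The right derivative of $\mathbb EY_\epsilon^\kappa$ at zero is $\kappa(\mathbb E|Z|^{2\kappa-2}-\mathbb E|Z|^{2\kappa})$. For $\kappa<1$ this is positive, possibly infinite, so (8) shows that part (b) fails.

Next fix $0<y<1$, and let $\alpha\to0$ with $N\sigma^2/4=2\log(1/\alpha)/y$. The power of the chi-squared test tends to $\mathbb P(Y_\epsilon>y)$. The right derivative of this probability at $\epsilon=0$ is $1-y$ times the $\chi_1^2$ density at $y$, which is positive. So $w^*$ can be beaten at any limiting power strictly between $\mathbb P(Z^2>1)$ and one.

### A.5 Proof of Theorem 4

**Lemma 5 (Eigenvalue bounds).** Every design satisfies $\lambda_k\le(4p/k)^{2p}$. Equal allocation to $R$ equally spaced points from $0$ to $1$ satisfies $\lambda_{R-p}\ge cR^{-2p}$.

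*Proof.* The $\lambda_k$ are the nonzero eigenvalues of the quadratic form $f\mapsto\min_{q\in S_0}\int(g-q)^2dw$ on $L^2[0,1]$, where $g$ is the $p$-fold integral of $f$ from zero. In particular $\lambda_1\le1$, which handles $k<2p$.

For larger $k$ we use a partition argument in the style of Birman and Solomyak (1967). Cut $[0,1]$ at the multiples of $1/m$ and at the $j/m$ quantiles of $w$, for $0<j<m$. This produces fewer than $2m$ open intervals, each with length and $w$-mass at most $1/m$.

Require $f$ to be orthogonal to $S_0$ on each interval, which imposes fewer than $2mp$ linear constraints. Then $g$ and its first $p-1$ derivatives vanish at all the interval endpoints. On an interval $I$, Cauchy–Schwarz gives $g^2\le m^{1-2p}\int_If^2$. Thus $\int g^2dw\le m^{-2p}\|f\|_2^2$. The min–max principle, with $m=\lfloor k/(2p)\rfloor\ge k/(4p)$, gives the upper bound.

For the lower bound, let $e$ be a column of $U$, with eigenvalue $\lambda$. Since $e$ annihilates $S_0$, Cauchy–Schwarz gives

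$$
R^{-1}\Big\{\sum_re_rg(t_r)\Big\}^2\le\lambda\,\|g^{(p)}\|_2^2
$$

for every smooth $g$. Take $g(t)=\sum_re_r\psi\{(R-1)(t-t_r)\}$, where $\psi$ is a fixed smooth function supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. The left side is $1/R$, and $\|g^{(p)}\|_2^2\le CR^{2p-1}$. ∎

**Part (a).** Suppose a level-$\alpha$ test has power at least $1-\delta$ when $N\sigma^2=n$. Put

$$
x_k=\frac{n\lambda_kb}{a+b},\qquad J=\sum_{k=1}^d\log(1+x_k).
$$

We first show that $J\ge b/5$. Let $P'$ make the $z_k$ independent centered normals with variances

$$
\frac{1+n\lambda_k}{1+x_k}=1+\frac ab\,\frac{x_k}{1+x_k}.
$$

Then $\mathrm{KL}(P'\|P_0)\le aJ/(2b)$. Also, the density of the alternative with respect to $P'$ is at least $e^{-J/2}$ everywhere.

If the test rejects with $P'$-probability at least $1/2$, the data processing inequality gives

$$
\frac{aJ}{2b}\ge\frac12\log\frac1{4\alpha(1-\alpha)}\ge\frac a{10},
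$$

because $4\alpha(1-\alpha)\le\alpha^{1/5}$ for $\alpha\le1/4$. Otherwise $\delta\ge e^{-J/2}/2$, so $J\ge2b-\log4\ge b$. In both cases $J\ge b/5$.

By Lemma 5, $x_k\le(y/k)^{2p}$, where $y=4pb\,(n/n_0)^{1/(2p)}$. This yields two bounds:

$$
J\le\int_0^\infty\log\{1+(y/u)^{2p}\}\,du=Cy,
$$

$$
J\le2p\sum_{k=1}^d\log(1+y/k)\le2pd\,\{1+\log(1+y/d)\}.
$$

The second uses $1+y/k\le(d/k)(1+y/d)$ and $d^d/d!\le e^d$. Consequently

$$
\frac yb\ge\max\Big\{c,\ \frac db\big(e^{b/(10pd)-1}-1\big)\Big\}.
$$

Using the first term when $b/d$ is bounded and the second when it is large, we obtain $y/b\ge c\,e^{cb/d}$. Since $n/n_0=\{y/(4pb)\}^{2p}$, part (a) follows.

**Part (b).** Let $d=\lceil b\rceil$, and reject when $|z|^2>\tau:=2d+4a$. By Chernoff's bound, the level is at most $2^{d/2}e^{-\tau/4}\le\alpha$.

Take $n=e^3\tau/(d\lambda_d)$. The bound $\mathbb P(\chi_d^2\le ud)\le(eu)^{d/2}$ shows that the test misses with probability at most

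$$
\mathbb P\{\chi_d^2\le\tau/(n\lambda_d)\}\le e^{-d}\le\delta .
$$

Lemma 5 gives $\lambda_d\ge cb^{-2p}$, so $n\le Cb^{2p-1}(a+b)$. ∎

### A.6 Proof of Proposition 1

Now $(p!)^2V(T)=\mathbb E\rho(X_T-X_T')$, where $X_T'$ is an independent copy of $X_T$. This is again invariant under translation and reflection.

Use the notation of Lemma 2, put $\Delta=X^+-X^-$, and let hats denote characteristic functions. The identities (4), which for $p=1$ hold in the sense of distributions, become

$$
\hat M=\frac{p(\hat f_+-\hat f_-)}{i\xi\ell},\qquad p\hat M+\xi\hat M'=p\hat f_+ .
$$

Therefore

$$
\frac{d}{d\xi}\big(\xi^{2p}|\hat M|^2\big)=2p\,\xi^{2p-1}\operatorname{Re}\big(\overline{\hat M}\hat f_+\big)=\frac{2p^2}{\ell}\,\xi^{2p-2}\,\mathbb E\sin(\xi\Delta).
$$

Integrating from zero proves, for $\rho(y)=\cos(\xi y)$, that

$$
\ell\;\mathbb E\rho(X_T-X_T')=2p^2\,\mathbb E\int_0^1r^{2p-1}\int_0^{\Delta}\rho(ry)\,dy\,dr .
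$$

By Bochner's theorem, the identity holds for every continuous covariance function $\rho$.

If $\rho\ge0$, the inner integral is nondecreasing in $\Delta$. Hence $(x_p-x_0)V(T)$ is nondecreasing in $x_p$. This monotonicity and the invariance of $V$ are all that is needed for the non-strict form of Lemma 3 and for Steps 1 and 2 of Appendix A.2. Thus $\Lambda(w)\le\Lambda(w^+)$. The proofs of the stated comparisons in Appendices A.3 and A.4 apply unchanged, after discarding any contrasts with $\lambda_k=0$. ∎
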